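# Simpler Proofs for Computing Alternating and Büchi-Fair Simulation Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation relations certify, one step at a time, that a reactive system refines its specification. Chatterjee, Chaubal and Kamath (2012) gave fast algorithms for alternating simulation and for simulation under Büchi fairness. We prove their bounds from first principles, for explicitly given finite systems with $n$ states and transition relations of size $m$. (1) Under Büchi fairness, weak and strong fair alternating simulation coincide, and one reachability game computes them. For transition systems this takes $O(n^3\cdot m)$ time. (2) Alternating simulation is computable in $O(m^2)$ time. (3) The algorithm for (2) also meets the space bound of their iterative algorithm. The proof of (1) needs neither the determinacy of parity games nor an algorithm for solving them. A short argument that deletes loops from the history of a play replaces both.

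## 1 Introduction

**Simulation and its extensions.** A specification *simulates* an implementation if it can answer each step of the implementation by a step that yields the same observation [16]. We consider two extensions of this notion, to systems with several agents and to systems with liveness requirements, as well as their combination. Below, $n$ bounds the number of states and $m$ the size of the transition relation.

**Alternating simulation.** In an alternating transition system (ATS), two agents jointly choose the next state. Alur, Henzinger, Kupferman and Vardi [1] defined simulation for ATSs and computed it in $O((n\cdot m)^2)$ time. Chatterjee, Chaubal and Kamath [5] obtained $O(m^2)$ through a reachability game, which they build with a binary tree of successor sets. To save space they gave a second algorithm, based on a separate characterization and three families of invariants.

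**Fair simulation.** A Büchi constraint declares a run fair if it visits a given set infinitely often. Henzinger, Kupferman and Rajamani [13] introduced fair simulation and decided it for such constraints in $O(n^6)$ time. Etessami, Wilke and Schuller [8] obtained $O(n^3\cdot m)$ for Büchi automata, and Fritz and Wilke [9] studied alternating Büchi automata. The first main theorem of [5] extends fair simulation to ATSs in a weak and a strong form, shows that the two agree, and computes the relation, in $O(n^3\cdot m)$ time for transition systems.

The proofs in [5] and [8] reduce the problem to a parity game with three priorities. They then rely on memoryless determinacy [7] and on the small progress measures algorithm [15]. The proof in [5] also solves a Büchi game as preprocessing.

**Our contributions.** We prove the bounds of [5] without assuming any result about games.

1. *Fair simulation.* We count the Büchi visits of the implementation that the specification has not yet answered. If the adversary can force this count above $n^2$, then he can violate fair simulation: he follows the same strategy and forgets certain loops (Lemma 2). This lemma gives both the algorithm and the equality of the weak and strong relations. No parity game or preprocessing is needed.
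2. *Game based alternating simulation.* The same graph without the counter gives the $O(m^2)$ bound. We never compare successor sets, so the binary tree disappears, along with its contribution to the running time.
3. *Space efficient alternating simulation.* That algorithm need not store the edges of the graph. It therefore meets the space bound of [5], and no second algorithm is required.

The ingredients have the following origins. The four-step game graph is adapted from [5]. The counter is the three-priority case of the parity-to-safety reduction of Bernet, Janin and Walukiewicz [4], which is closely related to [15]. That reduction is usually justified by memoryless determinacy (see [11, Section 5]). Gazda and Willemse [10] extract the adversary's strategy from a modified progress measure algorithm. Deleting cycles from a history is a device of Ehrenfeucht and Mycielski [6], developed further in [2]. There every cycle is deleted, and the associated finite game remembers a whole path. Our step is to delete only loops that favor the adversary, and to let the polynomial-size counter game bound the length of what remains. Items 2 and 3 streamline the arguments of [5] by standard means.

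## 2 Definitions

This section fixes the definitions, states the results of [5], and proves the one fact about games that we use. Complexity is measured on a unit-cost RAM. States, actions and observations are numbered, and the read-only input does not count towards space. Initial states play no role and are omitted.

**Definition 1 (Transition systems).** An *ATS* $K=\langle\Sigma,W,A_1,A_2,P_1,P_2,L,\delta\rangle$ has finite sets $\Sigma$ of observations, $W$ of states, and $A_i$ of actions of Agent $i$. The non-empty set $P_i(w)\subseteq A_i$ contains the actions available at $w$. The labeling is $L:W\to\Sigma$, and the transition function is $\delta:W\times A_1\times A_2\to W$.

A *transition system (TS)* has instead a relation $R\subseteq W\times W$ in which every state has a successor. We view it as an ATS in which Agent 1 picks a successor and Agent 2 has a single action.

A *fair* ATS or TS also has a Büchi set $F\subseteq W$. A run is *fair* if it visits $F$ infinitely often.

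We fix two systems $K$ and $K'$, and put primes on the components of $K'$. All time bounds are stated in terms of

$$
B=\begin{cases}|W|\cdot|W'|\cdot|A_1|\cdot(|A_1'|\cdot|A_2'|+|A_2|)&\text{for two ATSs,}\\ |W|\cdot|R'|+|W'|\cdot|R|&\text{for two TSs.}\end{cases}
$$

The transition relation has size $|W|\cdot|A_1|\cdot|A_2|$ for an ATS and $|R|$ for a TS. Thus $B=O(m^2)$ for ATSs and $B=O(n\cdot m)$ for TSs.

*Rounds and plays.* A *pair* is an element $(w,w')$ of $W\times W'$. It is *matched* if $L(w)=L'(w')$. A *round* from this pair consists of four choices, in this order:

1. player 1 picks $a\in P_1(w)$;
2. player 2 picks $a'\in P_1'(w')$;
3. player 1 picks $b'\in P_2'(w')$;
4. player 2 picks $b\in P_2(w)$.

The next pair is $(\delta(w,a,b),\delta'(w',a',b'))$. A *play* is an infinite sequence of pairs produced by rounds, so it consists of a run of $K$ and a run of $K'$. A *history* is a finite non-empty prefix of a play.

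*Strategies.* The four choices are made by functions $\tau(h)$, $\tau'(h,a)$, $\xi'(h,a,a')$ and $\xi(h,a,a',b')$, which return actions available at the last pair of the history $h$. A *strategy* of player 1 is $(\tau,\xi')$, and one of player 2 is $(\tau',\xi)$. The four functions determine a play $\rho(p,\tau,\tau',\xi,\xi')$ from each pair $p$.

A play or history is *consistent* with a strategy if each of its steps arises from a round in which that strategy is followed. A strategy *enforces* a set of plays from $p$ if the set contains every consistent play from $p$.

**Definition 2 (Fair alternating simulation [5]).** For a set $S$ of matched pairs, let $\Phi_S$ be the set of plays with the following property: if the run of $K$ is fair, then the run of $K'$ is fair and all pairs of the play lie in $S$. The set $S$ is a *weak fair alternating simulation* if every $p\in S$ satisfies

$$\exists\tau'\ \forall\tau\ \exists\xi\ \forall\xi':\quad \rho(p,\tau,\tau',\xi,\xi')\in\Phi_S.$$

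It is a *strong fair alternating simulation* if every $p\in S$ satisfies

$$\exists\tau'\ \exists\xi\ \forall\tau\ \forall\xi':\quad \rho(p,\tau,\tau',\xi,\xi')\in\Phi_S.$$

Both notions are closed under union. The largest such sets are denoted by $\preceq^{\mathsf{weak}}$ and $\preceq^{\mathsf{strong}}$.

For TSs the functions $\xi,\xi'$ are trivial, and $\tau$ can produce any run of $K$. Both relations are then the maximum *fair simulation* $\preceq_{\mathsf{fair}}$ of [13].

**Definition 3 (Alternating simulation [1]).** A set $S$ of matched pairs is an *alternating simulation* if every $(w,w')\in S$ satisfies

$$\forall a\ \exists a'\ \forall b'\ \exists b:\quad(\delta(w,a,b),\delta'(w',a',b'))\in S,$$

where the quantifiers range over available actions. The largest such set is denoted by $\preceq_{\mathsf{altsim}}$.

The next theorem collects the results to be reproved. It will follow from Theorems 2–4.

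**Theorem 1 ([5, Theorems 4–6 and Section 4.2]).**

1. For fair ATSs, ${\preceq^{\mathsf{weak}}}={\preceq^{\mathsf{strong}}}$, and this relation is computable in time $O(|W|\cdot|W'|\cdot|A_1|\cdot|A_1'|\cdot B)$. For fair TSs, $\preceq_{\mathsf{fair}}$ is computable in time $O(|W|\cdot|W'|\cdot B)$.
2. Let $C=|W|^2\cdot|A_1|+|W'|^2\cdot|A_1'|$. The relation $\preceq_{\mathsf{altsim}}$ is computable in time $O(B+C)$ for ATSs and $O(B)$ for TSs.
3. For ATSs, the time bound of item 2 is achievable in space $O(|W|\cdot|W'|\cdot|A_1|\cdot|A_1'|+C)$.

**Two-player game graphs.** A *game graph* is a finite directed graph $(V,E)$ in which every vertex has a successor and belongs to player 1 or player 2. The owner of the current vertex chooses the next edge. A strategy on the graph is *memoryless* if this choice depends only on the current vertex. Reachability of a target $T\subseteq V$ is decided by the following classical procedure [3, 14].

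> **Algorithm 1 (Marking).**
>
> 1. For $v\in T$, set $\mathsf{count}(v)=0$, mark $v$ and put it in a queue.
> 2. For $v\notin T$, set $\mathsf{count}(v)$ to $1$ if player 1 owns $v$, and to the out-degree of $v$ otherwise.
> 3. While the queue is non-empty, remove a vertex $u$. For every edge $(v,u)$, decrement $\mathsf{count}(v)$, and if it becomes $0$, mark $v$ and put it in the queue.

**Lemma 1.** Algorithm 1 takes $O(|E|)$ time. From marked vertices, player 1 has a memoryless strategy that reaches $T$ in fewer than $|V|$ steps. From unmarked vertices, player 2 has a memoryless strategy that visits only unmarked vertices, and so avoids $T$.

*Proof.* Counts only decrease, so each vertex is queued at most once and each edge is processed at most once. A vertex outside $T$ is marked exactly when one of its successors (if player 1 owns it) or all of its successors (if player 2 owns it) have been processed. Hence, until $T$ is reached, player 1 can force every step to lead to a vertex marked earlier. At termination, an unmarked vertex of player 1 has only unmarked successors, and an unmarked vertex of player 2 has at least one. ∎

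## 3 Fair Alternating Simulation

In this section $K$ and $K'$ have Büchi sets $F$ and $F'$. We encode rounds in a graph, add a counter, and show that one run of Algorithm 1 computes both relations of Definition 2.

**Moves.** To each state $w$ and action $a\in P_1(w)$ we assign a *move* $x(w,a)$. For an ATS this is simply $(w,a)$. For a TS it is a copy of the chosen successor, with one copy shared by all predecessors of that state. Let $M$ be the set of moves, and let $H$ be the bipartite graph on $W\cup M$ with edges

$$w\to x(w,a)\to\delta(w,a,b)\qquad(a\in P_1(w),\ b\in P_2(w)).$$

In both cases, the successors of $x(w,a)$ are exactly the states $\delta(w,a,b)$ with $b\in P_2(w)$. Define $M'$ and $H'$ from $K'$ in the same way.

**Game construction.** The game graph $G=(V,E)$ has player 1 vertices $(W\times W')\cup(M\times M')$ and player 2 vertices $M\times W'\times\{1,2\}$. Its edges are

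$$
\begin{array}{rcll}
(w,w')&\to&(x,w',1)&\quad\text{if } w\to x\text{ in }H,\\
(x,w',1)&\to&(x,x')&\quad\text{if } w'\to x'\text{ in }H',\\
(x,x')&\to&(x,r',2)&\quad\text{if } x'\to r'\text{ in }H',\\
(x,r',2)&\to&(r,r')&\quad\text{if } x\to r\text{ in }H.
\end{array}
$$

The four lines are the four choices of a round. At each stage, every available action selects an outgoing edge, and every outgoing edge is selected by some available action.

**Resets and debt.** Position $i$ of a history or play $p_0p_1\ldots$ is a *reset* if $p_i\in W\times F'$ and all of $p_0,\dots,p_i$ are matched. This depends only on $p_0,\dots,p_i$. The *debt* of a history is the number of positions strictly after the last reset that carry a pair in $F\times W'$. If there is no reset, we count from the beginning. Put $N=|F|\cdot|W'|$.

The game graph $G^*$ tracks the debt until it exceeds $N$. Its vertices are the triples $(v,f,d)$ with $v\in V$, $f\in\{0,1\}$ and $0\le d\le N+1$, and they have the same owner as $v$. The first component follows the edges of $G$. The other two change only on entering a pair $(r,r')$, as follows.

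1. If $(r,r')$ is not matched, set $f$ to $0$.
2. If now $f=1$ and $r'\in F'$, set $d$ to $0$. Otherwise, if $r\in F$ and $d\le N$, increment $d$.

For a pair $p$, let $p^*$ be the vertex obtained by entering $p$ with $(f,d)=(1,0)$. The target consists of the vertices with $d=N+1$. A history from $p$, traced in $G^*$ from $p^*$, meets the target exactly when one of its prefixes has debt greater than $N$.

The history and the actions already chosen in the current round determine the current vertex. Hence a memoryless strategy on $G^*$, or on $G$, gives a strategy in the sense of Section 2: play an action that selects the prescribed edge.

Write $\Phi$ for $\Phi_S$ when $S$ is the set of all matched pairs.

**Lemma 2 (Forgetting loops).** Let $\sigma$ be a strategy of player 1, $p$ a pair, and $\ell$ a positive integer. Suppose that every history from $p$ that has length $\ell$ and is consistent with $\sigma$ has a prefix of debt greater than $N$. Then player 1 can enforce the complement of $\Phi$ from $p$.

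*Proof.* Say that a history $p_0\ldots p_t$ *closes a loop at* $s<t$ if $p_s=p_t\in F\times W'$ and none of the positions $s+1,\dots,t$ is a reset. Call a history *loop-free* if none of its prefixes, itself included, closes a loop. A history of debt greater than $N=|F\times W'|$ repeats a pair of $F\times W'$ with no reset in between, so it is not loop-free. Therefore:

$$\text{every loop-free history from } p \text{ consistent with } \sigma \text{ has length less than } \ell. \tag{1}$$

Player 1 keeps a *record*, initially $p$, and applies $\sigma$ to the record in place of the true history. After each round he appends the new pair to the record. If the result closes a loop, he takes the least $s$ at which it does and deletes all positions after $s$. The record is a function of the true history and ends in the current pair, so this defines a strategy.

Fix a play from $p$ consistent with this strategy. By induction, after every update the record is a loop-free history from $p$ consistent with $\sigma$. Indeed, an update either extends the record by a round played according to $\sigma$ without closing a loop, or replaces the record by one of its prefixes. By (1), the record always has length less than $\ell$.

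A round without a deletion lengthens the record, so there are infinitely many deletions. Each happens at a visit to $F$. Hence the run of $K$ is fair.

If the play contains an unmatched pair, it is therefore outside $\Phi$. Otherwise, every visit to $F'$ adds a reset to the record. Resets are never deleted, so there are fewer than $\ell$ such visits. The run of $K'$ is then not fair, and again the play is outside $\Phi$. ∎

**Proposition 1.** Run Algorithm 1 on $G^*$, and let $\mathsf{Win}$ be the set of matched pairs $p$ such that $p^*$ is unmarked. Then $\mathsf{Win}={\preceq^{\mathsf{weak}}}={\preceq^{\mathsf{strong}}}$.

*Proof.* If $p^*$ is marked, then Lemma 1 gives the hypothesis of Lemma 2, with $\ell$ the number of vertices of $G^*$. So player 1 can enforce the complement of $\Phi$ from $p$.

If $p^*$ is unmarked, then by Lemma 1 player 2 can keep the debt at most $N$ forever. A play with bounded debt that visits $F$ infinitely often has infinitely many resets. Its run of $K'$ is then fair and all its pairs are matched. So player 2 can enforce $\Phi$ from $p$.

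The two players cannot enforce complementary sets from the same pair. Thus $\mathsf{Win}$ is exactly the set of matched pairs from which player 2 can enforce $\Phi$. Since ${\preceq^{\mathsf{strong}}}\subseteq{\preceq^{\mathsf{weak}}}$ by definition, two inclusions remain.

1. *(First inclusion: $\mathsf{Win}\subseteq{\preceq^{\mathsf{strong}}}$.)* Let $(\tau',\xi)$ enforce $\Phi$ from $p_0\in\mathsf{Win}$. Let $p_0p_1\ldots$ be a consistent play whose run of $K$ is fair. Its run of $K'$ is fair and every $p_i$ is matched. Every suffix of a play in $\Phi$ is in $\Phi$, so player 2 enforces $\Phi$ from $p_i$ by playing as if $p_0\ldots p_{i-1}$ had come before. Hence every $p_i$ lies in $\mathsf{Win}$. So $(\tau',\xi)$ enforces $\Phi_{\mathsf{Win}}$ from $p_0$, and $\mathsf{Win}$ is a strong fair alternating simulation.

2. *(Second inclusion: ${\preceq^{\mathsf{weak}}}\subseteq\mathsf{Win}$.)* Let $p$ be a matched pair outside $\mathsf{Win}$, and let $(\tau,\xi')$ enforce the complement of $\Phi$ from $p$. For all $\tau'$ and $\xi$, the play $\rho(p,\tau,\tau',\xi,\xi')$ lies outside $\Phi$, and hence outside every $\Phi_S$. So $p$ belongs to no weak fair alternating simulation. ∎

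**Lemma 3.** The graph $G$ has at most $2B$ edges and can be built in time $O(B)$. The graph $G^*$ has $O((N+1)\cdot B)$ edges and can be built within the same time bound.

*Proof.* Let $e$ and $e'$ be the numbers of edges of $H$ and $H'$. The definition of $G$ gives

$$|V|\le|E|=|W'|\cdot e+|M|\cdot e'.$$

For ATSs we have $|M|\le|W|\cdot|A_1|$, $e\le2|W|\cdot|A_1|\cdot|A_2|$ and $e'\le2|W'|\cdot|A_1'|\cdot|A_2'|$. For TSs we have $|M|\le|W|$, $e\le2|R|$ and $e'\le2|R'|$. In both cases $|E|\le2B$.

A scan of the input, in time $O(B)$, numbers the moves and produces the predecessor lists and out-degrees of $H$ and $H'$. We treat one move $x$ at a time, and skip a repeated edge $x\to r$ on seeing that the list of $r$ already ends in $x$. The vertices of $G$ and $G^*$ are tuples of integers and serve as array indices, so each edge is generated in constant time. Finally, $G^*$ has $2(N+2)$ edges for each edge of $G$. ∎

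Proposition 1 and Lemmas 1 and 3 give the main theorem.

**Theorem 2.** For two ATSs with Büchi fairness, ${\preceq^{\mathsf{weak}}}={\preceq^{\mathsf{strong}}}$. This relation is computable in time $O((|F|\cdot|W'|+1)\cdot B)$, and hence in time

$$O\big(|W|^2\cdot|W'|^2\cdot|A_1|\cdot(|A_1'|\cdot|A_2'|+|A_2|)\big).$$

For two TSs with Büchi fairness, $\preceq_{\mathsf{fair}}$ is computable in time

$$O\big(|W|\cdot|W'|\cdot(|W|\cdot|R'|+|W'|\cdot|R|)\big).$$

*Remark 1.* For TSs this is the $O(n^3\cdot m)$ bound of [5, 8]. For ATSs it is smaller than the bound of [5] by a factor $|A_1|\cdot|A_1'|$. That saving can also be obtained from progress measures, by counting only the vertices of odd priority. Theorem 2, like its counterpart in [5], concerns time only. Storing $G^*$ takes more than the $O(n\cdot m)$ space achieved in [8].

## 4 Alternating Simulation

Without fairness the counter is unnecessary, and we work on $G$ itself. We first bound the time and then the space.

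### 4.1 Algorithm Through Games

**Proposition 2.** Run Algorithm 1 on $G$, with the unmatched pairs as target. The set $U$ of unmarked pairs equals $\preceq_{\mathsf{altsim}}$.

*Proof.*

1. *(First inclusion: $U\subseteq{\preceq_{\mathsf{altsim}}}$.)* Every pair in $U$ is matched. By Lemma 1, player 2 can make a round that starts in $U$ end in $U$. This is the condition of Definition 3.
2. *(Second inclusion: ${\preceq_{\mathsf{altsim}}}\subseteq U$.)* From a pair in $\preceq_{\mathsf{altsim}}$, Definition 3 lets player 2 end every round in $\preceq_{\mathsf{altsim}}$. Player 1 therefore cannot force an unmatched pair, so by Lemma 1 the starting pair is unmarked. ∎

Together with Lemmas 1 and 3, this proves item 2 of Theorem 1 without the term $C$.

**Theorem 3.** For two ATSs, and for two TSs, $\preceq_{\mathsf{altsim}}$ is computable in time $O(B)$.

### 4.2 Space Efficient Implementation

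As in the iterative algorithms of [12] and [5], we keep counters on tuples but store only the edges of the two systems.

**Theorem 4.** For two ATSs, $\preceq_{\mathsf{altsim}}$ is computable in time $O(B)$ and, simultaneously, in space

$$O\big(|W|\cdot|W'|\cdot|A_1|\cdot|A_1'|+|W|^2\cdot|A_1|+|W'|^2\cdot|A_1'|\big).$$

*Proof.* Algorithm 1 uses the edges of $G$ only to obtain out-degrees and to list predecessors. Each of the four kinds of edges moves one coordinate along an edge of $H$ or $H'$. So out-degrees and predecessors can be read from $H$ and $H'$ in constant time per item, and the running time remains $O(B)$ when $E$ is not stored.

The counts, the marks and the queue take $O(|V|)$ space, and $|V|\le4|W|\cdot|W'|\cdot|A_1|\cdot|A_1'|$. Each move of $K$ has one predecessor and at most $|W|$ successors, so $H$ takes $O(|W|^2\cdot|A_1|)$ space. Likewise, $H'$ takes $O(|W'|^2\cdot|A_1'|)$ space. ∎

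## 5 Conclusion

The bounds of [5] all follow from one marking procedure on one game graph, with a counter added in the case of Büchi fairness. The adversary's strategy for overflowing the counter becomes a strategy for the infinite game once he forgets loops without a reset. This proves the algorithm correct and shows that weak and strong fair alternating simulation agree, without the theory of parity games.
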